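# A short proof that single and double perturbations identify linear effects models with positive contributions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A linear effects model (LEM) describes a signaling pathway by a transitively closed graph and a positive contribution for each gene. The expected effect of an experiment is the total contribution of the genes that the perturbation reaches. Szczurek and Beerenwinkel (2016) proved that every LEM is identifiable once all single genes and all pairs are perturbed, with the genes of a cycle counted as one node.

**Results:** We derive this theorem from one identity, which decides the presence of every edge, and one recursion, which returns the contributions. The proof uses no classification of gene pairs and no outside result, and it treats graphs with and without cycles alike. We also show that no single or double experiment can be left out of a fixed design that is to identify all LEMs on two or more genes. A variant of the identity gives a short proof of the known extension to non-zero contributions of either sign, in which triple perturbations are added.

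## 1 Introduction

The order of genes in a signaling pathway can be studied by comparing double mutants with single mutants. If the loss of one gene already silences another, then removing the second gene as well should change nothing. Reasoning of this kind belongs to classical epistasis analysis (Avery and Wasserman, 1992).

Several statistical models infer such an order from downstream measurements. Nested effects models read it from inclusions between sets of affected reporters (Markowetz *et al.*, 2005), and have been adapted to combinatorial knock-downs (Srivatsa *et al.*, 2018). In the linear effects model (LEM) of Szczurek and Beerenwinkel (2016), each silenced gene adds a positive amount to the measurement. Their Theorem 1 states that all single and double perturbations together identify the model. They approach it by classifying pairs of genes as parent and child or as cousins, with a lemma that these family relations determine the graph and a separate discussion of cycles. Tiuryn and Szczurek (2019) later admitted contributions of both signs and obtained identifiability from single, double and triple perturbations.

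Here, we prove the theorem of Szczurek and Beerenwinkel in a few lines by working with ordered pairs. Adding gene $j$ to a perturbation of gene $i$ raises the expected effect by the total contribution of the genes reached from $j$ but not from $i$. With positive contributions, this increase is zero exactly when $i\to j$ is an edge. This one test replaces the family relations and also finds the cycles. The contributions then follow by subtraction.

The ingredients are elementary and have well-known relatives. The edge test is an instance of the fact that a strictly increasing valuation $v$ on a lattice satisfies $v(x\vee y)=v(x)$ exactly when $y\le x$ (for valuations, see Birkhoff, 1967; Orum and Joslyn, 2009). The expected effect is a weighted coverage function, and differences of its values are a standard way to isolate weights (Chakrabarty and Huang, 2012). The subtraction step is Möbius inversion in recursive form (Rota, 1964). No result from these works is assumed below.

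Our comparison with earlier proofs has a limit. It rests on the main text of Szczurek and Beerenwinkel (2016) and on the announced result of Tiuryn and Szczurek (2019). We have not seen the supplement containing the proof of the former, nor the proofs of the latter. The original proof may well compare the same single and double means, so we claim no priority for that comparison and cannot offer a line-by-line measure of the saving.

## 2 Linear effects models

We recall the model of Szczurek and Beerenwinkel (2016) in set notation. Let $G=\{1,\dots,n\}$ be a set of genes and let $\mathcal G$ be a transitively closed directed graph on $G$. Cycles are allowed, and loops, which have no effect, are ignored. Write $R_i$ for the set of genes reachable from $i$, including $i$ itself. By transitivity, for $i\ne j$,

$$
i\to j \text{ is an edge}\iff j\in R_i\iff R_j\subseteq R_i. \tag{1}
$$

Each gene $g$ has a contribution $\beta_g>0$, and we put $\beta(A)=\sum_{g\in A}\beta_g$ for $A\subseteq G$. An experiment is a non-empty set $e\subseteq G$ of targets. It perturbs exactly the genes reachable from a target, and its measured effect is

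$$
Y_e=f(e)+\epsilon_e,\qquad f(e)=\beta\Big(\bigcup_{i\in e}R_i\Big), \tag{2}
$$

where the errors $\epsilon_e$ are independent $N(0,c^{-1})$ variables. In the original matrix notation, $f(e)=S_e^T\beta$. We write $f(i)$, $f(i,j)$ and $f(i,j,k)$ without braces, and a repeated target counts once.

A *design* is a non-empty set $E$ of experiments, fixed in advance. Knowing the distribution of $Y=(Y_e)_{e\in E}$ is the same as knowing the variance $c^{-1}$ and the means $f(e)$ for $e\in E$.

### 2.1 Model identifiability

The *component* of gene $i$ is $C_i=\{j: R_j=R_i\}$, which consists of $i$ and the genes on a cycle with it. The components partition $G$. Each $R_i$ is a union of components, since $j\in R_i$ implies $C_j\subseteq R_j\subseteq R_i$. Hence contributions enter Equation (2) only through the totals $\beta(C_i)$, and no experiment can divide a total among the genes of a component. This is why the original definition collapses each component into a single node.

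Accordingly, a LEM is *identifiable* from $Y$ if every LEM on $G$ that gives $Y$ the same distribution has the same graph, the same totals $\beta(C_i)$ and the same $c$. For an acyclic graph, $C_i=\{i\}$, and the totals are the individual contributions.

The next two statements determine exactly which designs identify all LEMs. The proof of the theorem does not use the proposition.

**PROPOSITION 1.** *Let $n\ge2$, and suppose that $E$ omits some experiment with one or two targets. Then two LEMs with different acyclic graphs give $Y$ the same distribution, whatever other experiments $E$ contains.*

**THEOREM 1** (Szczurek and Beerenwinkel, 2016). *Suppose that $E$ contains every experiment with one or two targets. Then every LEM on $G$, with any transitively closed graph and any positive contributions, is identifiable from $Y$.*

### 2.2 Proof of Theorem 1

The distribution of $Y$ gives $c$ and all the means $f(i)$ and $f(i,j)$. For $i\neq j$, Equation (2) yields

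$$
f(i,j)-f(i)=\beta(R_j\setminus R_i). \tag{3}
$$

As the contributions are positive, the right-hand side vanishes exactly when $R_j\subseteq R_i$. By (1),

$$
i\to j \text{ is an edge}\iff f(i,j)=f(i). \tag{4}
$$

This determines the graph, and with it all the sets $R_i$ and $C_i$. Next,

$$
\beta(C_i)=f(i)-\beta(R_i\setminus C_i). \tag{5}
$$

The set $R_i\setminus C_i$ is a disjoint, possibly empty, union of components $C_j$ with $R_j\subsetneq R_i$. Thus (5) determines every $\beta(C_i)$, by induction on $|R_i|$. ∎

### 2.3 Proof of Proposition 1

We take two-gene examples of the kind shown in Figure 2 of Szczurek and Beerenwinkel (2016), and place the remaining genes above them.

Let $\mathcal G$ be the chain with $R_g=\{1,\dots,g\}$ for every $g$. Let $\mathcal H$ be $\mathcal G$ without the edge $2\to1$. It is again acyclic and transitively closed, and the only reachable set that changes is $R_2$, which becomes $\{2\}$. Consider the following three models with a common value of $c$. For $n=2$, only the first two contributions are used.

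| Model | Graph | $(\beta_1,\beta_2,\beta_3,\beta_4,\dots,\beta_n)$ | $f(1)$ | $f(2)$ | $f(1,2)$ |
|---|---|---|---|---|---|
| $A$ | $\mathcal G$ | $(1,1,2,2,\dots,2)$ | 1 | 2 | 2 |
| $B$ | $\mathcal H$ | $(1,1,2,2,\dots,2)$ | 1 | 1 | 2 |
| $B'$ | $\mathcal H$ | $(1,2,1,2,\dots,2)$ | 1 | 2 | 3 |

Any experiment not listed has a largest target $g\ge3$. In all three models, it perturbs $\{1,\dots,g\}$ and has mean $2g-2$. Therefore only $\{2\}$ distinguishes $A$ from $B$, and only $\{1,2\}$ distinguishes $A$ from $B'$. After relabeling the genes, the omitted experiment is one of these two. ∎

## 3 Application to contributions of either sign

The proof of Theorem 1 used positivity only to pass from (3) to (4). With mixed signs, the sum in (3) may vanish by cancellation, but a third target exposes this.

Define a *signed LEM* by Equation (2) with real contributions, subject to $\beta(C_i)\ne0$ for every $i$. For an acyclic graph, this says that no contribution is zero. Identifiability is defined as before, with the competing models ranging over all signed LEMs. The sufficiency of triple perturbations for signed contributions is due to Tiuryn and Szczurek (2019).

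**THEOREM 2.** *Suppose that $E$ contains every experiment with at most three targets. Then every signed LEM on $G$, with any transitively closed graph and non-zero component totals, is identifiable from $Y$.*

*Proof.* Fix $i\ne j$ and let $U=R_j\setminus R_i$, which is a union of components. For every $k\in G$,

$$
f(i,j,k)-f(i,k)=\beta(U\setminus R_k). \tag{6}
$$

If $i\to j$ is an edge, then $U$ is empty, and (6) is zero for every $k$.

Otherwise $j\in U$, and we may choose $u\in U$ with $|R_u|$ as small as possible. Every $h\in U\cap R_u$ has $R_h\subseteq R_u$, and so $R_h=R_u$ by minimality. Since also $C_u\subseteq U\cap R_u$, we get $U\cap R_u=C_u$. The values of (6) at $k=i$ and $k=u$ are therefore $\beta(U)$ and $\beta(U)-\beta(C_u)$. They cannot both be zero, because $\beta(C_u)\neq0$.

We conclude that

$$
i\to j \text{ is an edge}\iff f(i,j,k)=f(i,k)\ \text{ for all } k\in G.
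$$

This determines the graph. The recursion (5) does not depend on signs and gives the totals, and the variance gives $c$. ∎

## 4 Conclusion

In a LEM with positive contributions, gene $j$ lies downstream of gene $i$ exactly when perturbing both has the same expected effect as perturbing $i$ alone. Together with successive subtraction, this proves the full identifiability theorem. It also gives an explicit reconstruction: the graph is obtained from $n(n-1)$ comparisons of means, before any contribution is known.

By Proposition 1 and Theorem 1, a design identifies all LEMs on $n\ge2$ genes if and only if it contains all $\binom{n+1}{2}$ single and double experiments. This sharpens Lemmas 2 and 3 of Szczurek and Beerenwinkel (2016), which state that neither kind of experiment suffices alone.

These results concern the distribution of the data. With finitely many noisy measurements, the equalities in (4) have to be assessed statistically. The necessity statement concerns fixed designs that must work for every model, and it does not exclude savings for a particular pathway or from choosing experiments sequentially.
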